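# Optimal Sublinear Query Estimation for Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the value of the best $k$ out of $n$ elements can be estimated from far fewer than $n$ value queries. Peng and Rubinstein [ICML'25] showed that $\widetilde O(n/k)$ queries suffice for *additive* objectives, whereas for *monotone submodular* objectives a polynomial saving in queries can cost a polynomial factor in accuracy. We settle the question for *gross substitutes*, the central class between the two. With $q\ge (n/k)\,\mathrm{polylog}(n)$ queries, the optimal approximation ratio is
$$(1\pm o(1))\,\frac{\ln N}{\ln\ln N},\qquad N=\frac{n}{k+q},$$
whenever $N$ is superpolylogarithmic in $n$. Moreover, $O(\log n)$ queries estimate the optimum for all budgets at once, up to a small fraction of the total value and an $O(\log n)$ factor in the budget. Even $n^{0.99}$ queries improve this factor only by a constant. The lower bounds hold for assignment valuations, for which every constant ratio requires a near-linear number of queries. For weighted matroid rank functions, a variant of the algorithm is $(1\pm\epsilon)$-accurate with $O(\epsilon^{-2}(n/k)\log n)$ queries.

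## 1. Introduction

Before selecting $k$ items from a collection of $n$, one would like to know how much the best selection is worth. Given a value oracle for a monotone set function $f$, the task is to estimate $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$. We focus on instances with two features.

**Few queries** The algorithm cannot afford even one query per element.

**Redundant elements** Elements may substitute for each other, so many valuable elements need not add up to a valuable set.

Peng & Rubinstein (2025) showed that the first feature alone is manageable. For additive $f$, they estimate $\mathrm{OPT}_k$ within $1\pm\epsilon$ using $\widetilde O(n/k)$ queries, and prove that $\widetilde\Omega(n/k)$ are needed. For monotone submodular $f$, they prove that ratio $\beta$ requires $\widetilde\Omega(n/\beta^{11})$ queries when $k=O(n/\beta^2)$. *Finding* a $\beta$-approximate set requires $\widetilde\Omega(n/\beta^5)$ queries even for additive $f$. This leaves open whether sublinear estimation survives in a broad class of objectives with redundancy.

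The natural class to examine is *gross substitutes* (GS), introduced by Kelso & Crawford (1982). It contains additive functions, weighted matroid rank functions and assignment (OXS) valuations. It is contained in the submodular functions, and greedy selection is exactly optimal on it. We determine the optimal ratio for this class, including the leading constant.

**Theorem** (Gross substitutes: informal version of Corollary 3.2 and Theorem 4.1)**.** *Let $q\ge (n/k)\,\mathrm{polylog}(n)$ and $N=n/(k+q)$.*

- *With $q$ queries, $\mathrm{OPT}_k$ of a GS function can be estimated within ratio $\frac{\ln N}{\ln\ln N}+O(1)$.*
- *If $N\ge(\log n)^{\omega(1)}$, every $q$-query algorithm has ratio at least $(1-o(1))\frac{\ln N}{\ln\ln N}$, even on assignment valuations.*
- *For every $k=o(n)$, any constant ratio on assignment valuations requires $\widetilde\Omega(n)$ queries.*

For example, at $k=\sqrt n$ the query complexity of ratio $\beta$ is $\widetilde\Theta\big(\sqrt n+n/\beta^{(1\pm o(1))\beta}\big)$. It falls roughly like $n/\beta!$, while for submodular functions it falls only polynomially in $\beta$. The last item strengthens the main constant-factor lower bound of Peng and Rubinstein to a class whose values are weights of bipartite matchings.

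The term $n/k$ disappears if error is measured against the value of the whole collection. This is the relevant measure when asking how many elements capture, say, 90% of that value.

**Theorem** (All budgets: informal version of Theorem 4.2 and Corollary 3.2)**.** *For GS functions, $O(\log n)$ queries determine the curve $k\mapsto\mathrm{OPT}_k$ up to $0.01f([n])$ in value and a factor $O(\log n)$ in $k$. For any constant $\delta>0$, a factor $\Omega(\log n)$ remains necessary with $n^{1-\delta}$ queries.*

For submodular functions the same task takes $\widetilde\Omega(n)$ queries, because the threshold value in the hard instances of Peng and Rubinstein is $\Omega(f([n]))$. The two classes are therefore exponentially separated.

Finally, redundancy described by a matroid causes no loss.

**Theorem** (Matroids: informal version of Theorem 4.3)**.** *For a weighted matroid rank function, with both the matroid and the weights unknown, $O(\epsilon^{-2}(n/k)\log n)$ queries estimate $\mathrm{OPT}_k$ within $1\pm\epsilon$.*

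**The query model** We count exact value queries, which may be made on sets of any size. Our algorithms run in polynomial time, and the lower bounds allow unlimited computation. Polylogarithmic gaps remain in the number of queries. In particular, the cost of a constant ratio lies between $\widetilde\Omega(n)$ and $O(n)$ for ratios of at least $2$.

**Additional related work** Li et al. (2022) and Kuhnle (2021) gave linear-query algorithms and $\Omega(n/k)$ lower bounds for submodular maximization. Recent work treats matroid constraints (Terao, 2026) and quantum queries (Jiang et al., 2026). For GS functions, Kupfer et al. (2020) study the number of adaptive rounds and prove round lower bounds for assignment valuations. Babaioff et al. (2022) find an optimal $k$-set for a weighted matroid rank function with polylogarithmically many value and *demand* queries. They also use a communication argument to show that exact additive maximization needs $\Omega(n/\log n)$ value queries. To our knowledge, no earlier algorithm achieves a polylogarithmic ratio with polynomially sublinear value queries for GS, assignment, or weighted matroid rank functions.

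### 1.1. Technique Overview

**The lower bound for assignment valuations** Elements have levels $1,\dots,L$, each level being about $\Delta$ times rarer than the previous one. Each level has its own slots, which pay $1$. A few *special* elements can also use one of $r$ *premium* slots, which pay the element's level. The optimum is about $k+r(L-1)$, so it suffices to hide $r$.

On every set whose composition is roughly typical, $r$ cancels from the value. The value then depends only on the sizes of the set's intersections with $L$ hidden sets $A_1,\dots,A_L$. Only special elements belong to more than one $A_i$. We give each $A_i$ to a different party, and an argument in the style of set disjointness shows that few queries cannot produce an atypical set. Since $\Delta^L\approx N$ and we need $\Delta\gg L$, the gap is about $\ln N/\ln\ln N$.

*Remark* 1.1 (Relation to earlier lower bounds). We take the simulation of queries by a blackboard protocol from Peng & Rubinstein (2025). Their instance makes all large queries useless by an outer truncation, under which many cheap elements erase the marginal value of an expensive one. Lemma 4.6 shows that a GS function cannot do this, so our construction must also hide $r$ from large informative queries. Levels of geometrically decreasing size are familiar from adaptivity lower bounds (Balkanski & Singer, 2018; Kupfer et al., 2020). Our information bound uses the cut-and-paste and direct-sum methods of Bar-Yossef et al. (2004), in the spirit of Braverman et al. (2016).

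**The sublinear algorithm** Put the elements in random order and consider each element's marginal value over its predecessors. These marginals sum to $f([n])$, so binary search samples an element in proportion to its marginal. Similar sampling is used in submodular minimization (Axelrod et al., 2020). We prove that the distribution of these marginals approximately determines $\mathrm{OPT}_k$.

As the prefix grows, the marginal value of an optimal set falls from $\mathrm{OPT}_k$ to $0$. By the exchange theorem of Murota (2018), the fall during any block can be charged to just $k$ elements of that block. We use blocks that grow by a factor $\Delta$, as in random sampling arguments for matroids (Karger, 1998). There are about $\log_\Delta N$ blocks. Evaluating marginals at the start of each block costs a factor of about $\Delta/\ln\Delta$. The two losses balance at $\Delta=\ln N$.

**Organization of the paper** Section 2 collects definitions and standard facts. Section 3 gives the lower bounds and Section 4 the algorithms. Proofs not given there are in the appendices.

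## 2. Preliminary

**Notation** All set functions are monotone, with $f(\emptyset)=0$, on the ground set $[n]$. We write $F=f([n])$, $f_S(O)=f(S\cup O)-f(S)$ and $x^+=\max\{x,0\}$. The optimum over subsets of $R$ of size at most $k$ is $\mathrm{OPT}_k(R)$. For $k\ge n$ we have $\mathrm{OPT}_k=F$.

An algorithm has *ratio* $\beta$ if its output lies in $[\mathrm{OPT}_k/\beta,\mathrm{OPT}_k]$ with probability at least $2/3$. It has *stretch* $b\in\mathbb N$ and *error* $\epsilon$ if it describes numbers $\widehat T_1,\widehat T_2,\dots$ that, with probability at least $2/3$, satisfy
$$\widehat T_k-\epsilon F\le \mathrm{OPT}_k\le \widehat T_{bk}+\epsilon F\qquad\text{for all }k\ge1 .$$

**Gross substitutes** We use the exchange characterization of Fujishige & Yang (2003). A function is GS if for all $X,Y$ and $e\in X\setminus Y$ there is $J\subseteq Y\setminus X$ with $|J|\le 1$ and
$$f(X)+f(Y)\le f((X\setminus\{e\})\cup J)+f((Y\setminus J)\cup\{e\}).$$
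An *assignment valuation* maps $S$ to the maximum weight of a matching from $S$ into a fixed set of slots. A *weighted matroid rank function* maps $S$ to the maximum weight of an independent subset of $S$. All weights are nonnegative.

**Fact 2.1** (see Paes Leme, 2017)**.** *Assignment valuations and weighted matroid rank functions are GS. A GS function is submodular, and its sequence $(\mathrm{OPT}_j)_{j\ge0}$ is concave.*

**Fact 2.2** (Murota, 2018, Theorem 2)**.** *If $f$ is GS, then for all $X,Y$ and $I\subseteq X\setminus Y$ there is $J\subseteq Y\setminus X$ with $|J|\le|I|$ and*
$$f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I).$$

**Fact 2.3** (Li et al., 2022)**.** *For monotone submodular $f$ and any set $R$, a deterministic algorithm finds a subset of $R$ of size at most $k$ and value at least $\mathrm{OPT}_k(R)/2$ using $O(|R|)$ queries.*

**Information theory** Entropy $H$, mutual information $I$ and divergence $\mathsf{KL}$ are in nats. The Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is a metric, and $h^2$ is jointly convex.

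**Fact 2.4** (cf. Birgé & Massart, 1998)**.** *We have $h^2(P,Q)\le\mathsf{KL}(P\|Q)$. If $P\le\rho Q$ pointwise, then $\mathsf{KL}(P\|Q)\le(2+\ln\rho)\,h^2(P,Q)$.*

To check the constant, write $\mathsf{KL}(P\|Q)=\sum Q\,\psi(\sqrt{P/Q})$ with $\psi(y)=2y^2\ln y-y^2+1$. Then $\psi(1)=\psi'(1)=0$ and $\psi''\le4+2\ln\rho$ on $(0,\sqrt\rho\,]$.

**Fact 2.5** (Fano's inequality)**.** *If $\Pr_W[(W,\pi)\in\mathcal E]\le\eta<1$ for every fixed $\pi$, then $\Pr[(W,\Pi)\in\mathcal E]\le (I(W;\Pi)+1)/\ln(1/\eta)$.*

We also use Chernoff bounds for a binomial variable $X$. If $\mathbb EX\le M$, then $\Pr[X\ge2M]\le e^{-M/3}$. If $\mathbb EX\ge M$, then $\Pr[X\le M/2]\le e^{-M/8}$.

## 3. Lower Bound for Assignment Valuations

All our lower bounds follow from one statement.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge2$ be an integer, $\Delta\ge128$, $s=n/\Delta^{L-1}$, and $c^{-1}\Delta\ln n\le k\le s/4$. No randomized algorithm with*
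$$q\le \frac{c\,n}{L^2\Delta^L\ln^2n}$$
*queries distinguishes, with probability $2/3$, the following assignment valuations, even given that $F\le4Ls$.*

- **YES Instance:** $\mathrm{OPT}_k\ge kL$.
- **NO Instance:** $\mathrm{OPT}_j\le j+128kL/\Delta$ *for every* $j$.

**Corollary 3.2.** *The following hold for assignment valuations.*

1. *Let $q\ge n/k$, and suppose $M=n/(k+q\ln^2n)$ exceeds a sufficiently large constant. Every $q$-query algorithm has ratio at least $\ln M/(\ln\ln M+129)$.*
2. *For $\omega(\log n)\le k\le o(n)$, every constant ratio requires $\Omega(n/\log^2n)$ queries.*
3. *For constant $\delta\in(0,1)$, every algorithm with $n^{1-\delta}$ queries and error $1/100$ has stretch $\Omega(\delta\log n)$.*

For polylogarithmic $k$, the bound $\widetilde\Omega(n)$ already follows from the $\widetilde\Omega(n/k)$ bound for additive functions (Peng & Rubinstein, 2025, Theorem 4.7).

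### 3.1. Communication Lower Bound

**Definition 3.3** (Hidden levels)**.** Let $\Delta\ge2$ and $\Delta^{L-1}/n\le p\le1/2$. For each $e\in[n]$, independently draw

- a level $D_e\in[L]$ with $\Pr[D_e\ge i]=\Delta^{1-i}$,
- a bit $B_e$ with mean $p$, and
- a uniform bit $Z_e$.

The element $e$ is *special* if $B_e=1$, *ordinary* if $B_e=0$ and $Z_e=1$, and *null* otherwise. Put $\ell_e=B_eD_e$. There are $L$ parties who communicate on a blackboard, and party $i$ holds
$$A_i=\{e\text{ special}:D_e\ge i\}\cup\{e\text{ ordinary}:D_e=i\}.$$

When special elements are rare, only a small part of a transcript can be about them.

**Theorem 3.4.** *The transcript $\Pi$ of any deterministic protocol satisfies*
$$I(\ell;\Pi)\le160\,pL\,(2+\ln n)\,H(\Pi).$$

### 3.2. The Hard Instance

Take the parameters of Theorem 3.1 and set
$$p=2k/s,\qquad s_i=s\Delta^{i-1},\qquad C=\lceil3s\rceil,\qquad r_0=\lfloor128k/\Delta\rfloor .$$
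Then $p$ is in the range of Definition 3.3. Also $r_0\le k$, $C-k\ge2s$ and $C\le4s$.

For an integer $0\le r\le k$, define the assignment valuation $f_r$ by the following slots.

- There are $r$ *premium* slots. Each accepts any special element $e$, with weight $D_e$.
- For each $i\in[L]$ there are $C-r$ slots of level $i$. Each accepts any non-null element of level $i$, with weight $1$.

For a set $S$, let $x_i$ count its special elements of level at least $i$, so $x_{L+1}=0$. Let $y_i$ count its non-null elements of level exactly $i$. Then $|S\cap A_i|=y_i+x_{i+1}$.

**Lemma 3.5.** *For every $S$,*
$$f_r(S)=\sum_{i=1}^L\min\big\{C-r+\min\{r,x_i\},\ y_i+\min\{r,x_{i+1}\}\big\}.\tag{1}$$

We compare $f_r$ with a function that does not depend on $r$:
$$g(S)=\sum_{i=1}^L\min\{C,\ |S\cap A_i|\}.\tag{2}$$
Call $S$ *balanced* if the following hold for every $i\in[L]$.

- **(B1)** If $|S|\ge s_i$ then $x_i\ge k$. If $|S|<32s_i$ then $x_{i+1}\le r_0$.
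- **(B2)** If $|S|<s_i$ then $y_i\le C-k$. If $|S|\ge32s_i$ then $y_i\ge C$.

Condition (B1) depends on the instance only through $\ell$.

**Lemma 3.6.** *If $S$ is balanced and $r_0\le r\le k$, then $f_r(S)=g(S)$.*

**Lemma 3.7.** *A fixed set violates (B1) with probability at most $2Le^{-k/\Delta}$, and (B2) with probability at most $2Le^{-s/3}$.*

### 3.3. Lower Bound for Estimation

*Proof of Theorem 3.1.* By (1), $f_r([n])\le LC\le4Ls$. The function $f_{r_0}$ is always a NO instance, since its premium slots pay at most $r_0L$ in total and every other slot pays at most $1$. The number of special elements of level $L$ is binomial with mean $2k$. Hence $f_k$ is a YES instance with probability at least $1-e^{-k/4}$.

**Simulation** Take an algorithm with at most $q$ queries, fix its random bits, and run it on $g$. To answer a query $S$, each party $i$ writes $|S\cap A_i|$ on the blackboard. The transcript $\Pi$ determines all queries, and
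$$H(\Pi)\le qL\ln(n+1).$$

**All queries are balanced** Consider the queries determined by any fixed transcript. By Lemma 3.7, the prior probability that one of them violates (B1) is at most $2qLe^{-k/\Delta}\le e^{-k/(2\Delta)}$. Here we use $q,L\le n$ and $k\ge c^{-1}\Delta\ln n$, with $c$ small. Fact 2.5 with $W=\ell$, together with Theorem 3.4, gives
$$\Pr[\text{some query violates (B1)}]\le\frac{2\Delta}{k}\big(I(\ell;\Pi)+1\big)=O\!\left(\frac{q\Delta L^2\ln^2n}{s}+\frac{\Delta}{k}\right)=O(c).$$

For (B2), the prior probability is at most $2qLe^{-s/3}\le e^{-s/6}$. Apply Fact 2.5 with $W$ equal to the whole instance:
$$\Pr[\text{some query violates (B2)}]\le\frac6s\big(H(\Pi)+1\big)=O(c).$$

Choose $c$ so that these probabilities sum to at most $0.1$. If every query in the run on $g$ is balanced, then Lemma 3.6 and induction on the queries show that the runs on $g$, $f_k$ and $f_{r_0}$ coincide.

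Now average over the random bits. A correct algorithm answers YES on $f_{r_0}$ with probability at most $1/3$, and so on $f_k$ with probability at most $1/3+0.1$. But correctness requires the latter probability to be at least $\frac23(1-e^{-k/4})>0.6$, a contradiction. $\square$

## 4. Sublinear Algorithm for Gross Substitutes

Let $\Lambda(x)=\ln x/\ln\ln x$ for $x\ge16$, and $\Lambda(x)=\Lambda(16)$ for smaller $x$.

**Theorem 4.1.** *For GS functions, $k\in[n]$ and any $q\ge0$, there is an algorithm with $O(q+(n/k)\log^3n)$ queries and ratio $\Lambda\big(\frac n{k+q}\big)+O(1)$.*

**Theorem 4.2.** *For GS functions and $\epsilon\in(0,1)$, there is an algorithm with $O(\epsilon^{-2}\log n)$ queries, error $\epsilon$ and stretch $\lceil2+2\epsilon^{-1}\ln n\rceil$.*

**Theorem 4.3.** *For weighted matroid rank functions, $k\in[n]$ and $\epsilon\in(0,1)$, $O(\epsilon^{-2}(n/k)\log n)$ queries estimate $\mathrm{OPT}_k$ within $1\pm\epsilon$ with probability $0.99$. Moreover, $O(\epsilon^{-2}\log n)$ queries give error $\epsilon$ and stretch $1$.*

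**Algorithm description** All three results use the estimator below. It first queries $F$, which we may assume is positive. Each sample costs $O(\log n)$ queries.

---
**Algorithm 1** SAMPLE$(f)$

1. Draw a uniformly random order $e_1,\dots,e_n$, and let $P_j=\{e_1,\dots,e_j\}$.
2. Draw $z$ uniformly from $(0,F]$.
3. By binary search, find $j$ with $f(P_{j-1})<z\le f(P_j)$.
4. In *GS mode*, **return** $\theta=z-f(P_{j-1})$.
5. In *matroid mode*, **return** $\theta=f(\{e_j\})-\big(z-f(P_{j-1})\big)$.

---
**Algorithm 2** ESTIMATE$(f,\epsilon,\rho)$

1. Draw $\nu=\lceil300/(\epsilon^2\rho)\rceil$ independent samples $\theta_1,\dots,\theta_\nu$.
2. Let $\widehat u(\lambda)=\frac F\nu\,|\{i:\theta_i>\lambda\}|$.
3. For each $k\ge1$, **return** $\widehat T_k=\min_{\lambda\ge0}\{k\lambda+\widehat u(\lambda)\}$.

---

The minimum in the last line is attained at $0$ or at a sample.

### 4.1. Analysis

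In either mode, define
$$u(\lambda)=F\cdot\Pr[\theta>\lambda],\qquad T_k=\min_{\lambda\ge0}\{k\lambda+u(\lambda)\}.$$

**Lemma 4.4.** *Let $\epsilon\in(0,1)$ and $\rho\in(0,1/2]$. With probability at least $0.99$, we have $|\widehat T_k-T_k|\le\epsilon(T_k+\rho F)$ for all $k$ simultaneously.*

For the rest of this subsection, $f$ is GS and the sampler is in GS mode. Let $m_e$ be the marginal value of $e$ over its predecessors. Given the order, the sampler selects $e$ with probability $m_e/F$ and returns a uniform point of $(0,m_e]$. Therefore
$$u(\lambda)=\mathbb E\sum_{e}(m_e-\lambda)^+.\tag{3}$$

**Lemma 4.5.** *For every $k\ge1$, $\ \min\{1,k/n\}\,F\le T_k\le\mathrm{OPT}_k$.*

The main step is a converse to the upper bound in Lemma 4.5. It starts from the following consequence of Fact 2.2: the loss in marginal value of a set $O$ can be charged to $|O|$ of the added elements.

**Lemma 4.6.** *For all $S\subseteq S'$ and all $O$, there is $K\subseteq S'\setminus S$ with $|K|\le|O|$ and*
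$$f_S(O)-f_{S'}(O)\le f_S(K).$$

Generate the random order by independent uniform arrival times $\tau_e\in[0,1]$, and put $S_t=\{e:\tau_e\le t\}$.

**Lemma 4.7.** *Let $k\in[n]$, $t\in(0,1]$, $\lambda\ge0$, $\Delta>1$ and $a=(\Delta-1)/\ln\Delta$. Then*
$$\mathrm{OPT}_k\le\mathbb E[\mathrm{OPT}_k(S_t)]+\big(1+\log_\Delta\tfrac1t\big)k\lambda+a\,u(\lambda),\tag{4}$$
$$\mathrm{OPT}_k\le\big(2+\log_\Delta\tfrac nk\big)k\lambda+a\,u(\lambda).\tag{5}$$

*Proof.* Fix an optimal set $O$, and define
$$\phi(v)=\sum_e\mathbb E\big[(f_{S_v\setminus\{e\}}(e)-\lambda)^+\big].$$
By submodularity, $\phi$ is nonincreasing. Conditioning each summand on $\tau_e$ gives
$$\mathbb E\sum_{e\in S_v}(m_e-\lambda)^+=\int_0^v\phi .\tag{6}$$
In particular, $u(\lambda)=\int_0^1\phi$.

**One block** Fix $v<v'$. Lemma 4.6 gives a set $K\subseteq S_{v'}\setminus S_v$ of size at most $k$ with
$$f_{S_v}(O)-f_{S_{v'}}(O)\le\sum_{e\in K}f_{S_v}(e)\le k\lambda+\sum_{e\in S_{v'}\setminus S_v}\big(f_{S_v\setminus\{e\}}(e)-\lambda\big)^+.$$
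The set $S_v\setminus\{e\}$ is independent of $\tau_e$. Hence
$$\mathbb E\big[f_{S_v}(O)-f_{S_{v'}}(O)\big]\le k\lambda+(v'-v)\,\phi(v).\tag{7}$$

**A randomly shifted grid** Draw $\xi$ uniformly from $[0,1]$, independently of the arrival times. Let $t_j=\min\{1,t\Delta^{j-\xi}\}$ for $j\ge0$. For every measurable $\psi\ge0$, a change of variables gives
$$\mathbb E\sum_{j:\,t_j<1}\psi(t_j)=\frac1{\ln\Delta}\int_{t/\Delta}^1\psi(v)\,\frac{dv}v.\tag{8}$$

Since $f_{[n]}(O)=0$, we have
$$f(O)=\big(f(O)-f_{S_{t_0}}(O)\big)+\sum_{j:\,t_j<1}\big(f_{S_{t_j}}(O)-f_{S_{t_{j+1}}}(O)\big).$$
The first term is at most $\mathrm{OPT}_k(S_{t_0})$, by Lemma 4.6 with $S=\emptyset$. Bound the others by (7), using $t_{j+1}-t_j\le(\Delta-1)t_j$. Then apply (8) with $\psi(v)=k\lambda+(\Delta-1)v\phi(v)$. This yields
$$\mathrm{OPT}_k\le\mathbb E[\mathrm{OPT}_k(S_{t_0})]+\big(1+\log_\Delta\tfrac1t\big)k\lambda+a\int_{t/\Delta}^1\phi.\tag{9}$$
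As $t_0\le t$, inequality (4) follows.

**The first block** For (5), take $t=k/n$ and condition on $\xi$. We have $\mathrm{OPT}_k(S_{t_0})\le f(S_{t_0})=\sum_{e\in S_{t_0}}m_e$. By (6) and the monotonicity of $\phi$, the expectation of this sum is at most
$$nt_0\lambda+\int_0^{t_0}\phi\ \le\ k\lambda+\Delta^{1-\xi}\int_0^{t/\Delta}\phi.$$
Finally, $\mathbb E[\Delta^{1-\xi}]=a$. Substituting into (9) proves (5). $\square$

For $n/k\ge16$, the choice $\Delta=\ln(n/k)$ in (5) gives
$$T_k\le\mathrm{OPT}_k\le\big(2+\Lambda(n/k)\big)\,T_k .$$
When $q>k$, the algorithm uses its extra queries to optimize directly on the first block and applies (4). Taking $\Delta$ close to $1$ gives Theorem 4.2. The details are in Appendix B.

### 4.2. An Exact Identity for Weighted Matroid Rank Functions

In matroid mode, the sampler draws from an interval of length $m_e$ that ends at $f(\{e\})$, rather than one that starts at $0$. This change removes the entire loss.

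**Lemma 4.8.** *For a weighted matroid rank function and the sampler in matroid mode, $T_k=\mathrm{OPT}_k$ for every $k$.*

Theorem 4.3 follows from Lemmas 4.4 and 4.8.

## A. Missing Proofs from Section 3

*Proof of Theorem 3.4.* Let $\mu_i=\Pr[D_e=i]$. Since $\Delta\ge2$, we have $\sum_{j\ge i}\mu_j\le2\mu_i$ and $\mu_i\ge\Delta^{1-L}$.

Let $W_e=(B_{e'},D_{e'})_{e'\ne e}$. This variable determines $\ell_1,\dots,\ell_{e-1}$ and is independent of $\ell_e$. By the chain rule,
$$I(\ell;\Pi)\le\sum_eI(\ell_e;\Pi,W_e)=\sum_eI(\ell_e;\Pi\mid W_e).\tag{10}$$

Fix $e$ and condition on $W_e=w$. The sets $A_i\setminus\{e\}$ now depend on disjoint groups of the bits $Z_{e'}$. They are therefore mutually independent, and independent of $(B_e,D_e,Z_e)$. For $X\subseteq[L]$, let $Q_X$ be the law of $\Pi$ when $e$ is given to exactly the parties in $X$. Put
$$h_i=h(Q_{\{i\}},Q_\emptyset),\qquad\Gamma=\sum_i\mu_ih_i^2 .$$

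**Cut and paste** The inputs that produce a given transcript form a product set. So $Q_X(\pi)=\prod_i\alpha_i(\pi,\mathbf 1_{i\in X})$ for some functions $\alpha_i$. For disjoint $X,Y$, this gives $Q_{X\cup Y}(\pi)Q_\emptyset(\pi)=Q_X(\pi)Q_Y(\pi)$. Since $h^2(P,Q)=2-2\sum\sqrt{PQ}$,
$$h(Q_{X\cup Y},Q_\emptyset)=h(Q_X,Q_Y)\le h(Q_X,Q_\emptyset)+h(Q_Y,Q_\emptyset).$$
Induction and Cauchy–Schwarz give $h^2(Q_{[j]},Q_\emptyset)\le L\sum_{i\le j}h_i^2$.

**Information about $\ell_e$** Let $p_j=\Pr[\ell_e=j]$, and let $R_j$ be the law of $\Pi$ given $\ell_e=j$. For $j\ge1$ we have $p_j=p\mu_j$ and $R_j=Q_{[j]}$. Also
$$R_0=\tfrac12Q_\emptyset+\tfrac12\sum_i\mu_iQ_{\{i\}},$$
so $h^2(R_0,Q_\emptyset)\le\Gamma/2$ by convexity. The triangle inequality now gives
$$\sum_{j\ge1}p_jh^2(R_j,R_0)\le p\sum_j\mu_j\Big(2L\sum_{i\le j}h_i^2+\Gamma\Big)\le p(4L+1)\Gamma\le5pL\Gamma.$$

Let $R=\sum_{j\ge0}p_jR_j$. Every $p_j$ is at least $1/n$, so $R_j\le nR$. By Fact 2.4, convexity and the triangle inequality,
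$$\begin{aligned}
I(\ell_e;\Pi\mid W_e=w)=\sum_jp_j\mathsf{KL}(R_j\|R)&\le(2+\ln n)\sum_{j,j'}p_jp_{j'}h^2(R_j,R_{j'})\\
&\le4(2+\ln n)\sum_{j\ge1}p_jh^2(R_j,R_0)\\
&\le20pL(2+\ln n)\,\Gamma.
\end{aligned}\tag{11}$$

**Information about $Z_e$** Condition further on $B_e=0$ and $D_e=i$. The law of $\Pi$ is then $Q_\emptyset$ or $Q_{\{i\}}$, according to $Z_e$. Let $\bar Q$ be their average. By Fact 2.4, the mutual information between $Z_e$ and $\Pi$ is at least
$$\tfrac12h^2(Q_\emptyset,\bar Q)+\tfrac12h^2(Q_{\{i\}},\bar Q)\ge h_i^2/4 .$$
Consequently,
$$I(Z_e;\Pi\mid W_e=w,B_e,D_e)\ge(1-p)\Gamma/4\ge\Gamma/8.\tag{12}$$

Combine (11) with (12), average over $w$, and substitute into (10):
$$I(\ell;\Pi)\le160pL(2+\ln n)\sum_eI(Z_e;\Pi\mid B,D).$$
The bits $Z_e$ are independent given $(B,D)$. So the last sum is at most $I(Z;\Pi\mid B,D)\le H(\Pi)$. $\square$

*Proof of Lemma 3.5.* Fix the special elements of $S$ that are matched to premium slots, and let $n_i$ of them have level at least $i$. Their total weight is $\sum_in_i$. There remain $y_i-n_i+n_{i+1}$ non-null elements of level $i$. The best completion of the matching therefore has total weight
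$$\sum_i\big(n_i+\min\{C-r,\ y_i-n_i+n_{i+1}\}\big)=\sum_i\min\{C-r+n_i,\ y_i+n_{i+1}\}.$$
This is nondecreasing in every $n_i$, and $n_i\le\min\{r,x_i\}$. Choosing the $\min\{r,x_1\}$ special elements of highest level attains all these bounds at once. $\square$

*Proof of Lemma 3.6.* We compare the $i$-th summands of (1) and (2).

- If $|S|<s_i$, then $x_{i+1}\le r$ and $y_i\le C-r$. Hence $y_i+x_{i+1}\le C-r+\min\{r,x_i\}\le C$, and both summands equal $y_i+x_{i+1}$.
- If $s_i\le|S|<32s_i$, then $x_{i+1}\le r\le x_i$. Both summands equal $\min\{C,y_i+x_{i+1}\}$.
- If $|S|\ge32s_i$, then $x_i\ge r$ and $y_i\ge C$. Both summands equal $C$. $\square$

*Proof of Lemma 3.7.* For $i\in[L]$, the counts $x_i$ and $y_i$ are binomial, with
$$\mathbb Ex_i=2k\,\frac{|S|}{s_i},\qquad\frac s4\cdot\frac{|S|}{s_i}\le\mathbb Ey_i\le s\,\frac{|S|}{s_i}.$$
The Chernoff bounds give the following estimates.

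| Size of $S$ | Mean | Failure probability |
|---|---|---|
| at least $s_i$ | $\mathbb Ex_i\ge2k$ | $\Pr[x_i<k]\le e^{-k/4}$ |
| less than $32s_i$ | $\mathbb Ex_{i+1}\le64k/\Delta$ | $\Pr[x_{i+1}>r_0]\le e^{-64k/(3\Delta)}$ |
| less than $s_i$ | $\mathbb Ey_i\le s$ | $\Pr[y_i>2s]\le e^{-s/3}$ |
| at least $32s_i$ | $\mathbb Ey_i\ge8s$ | $\Pr[y_i<4s]\le e^{-s}$ |

Since $C-k\ge2s$, $C\le4s$ and $\Delta\ge4$, a union bound over $i$ completes the proof. $\square$

*Proof of Corollary 3.2.* An algorithm with ratio smaller than $L/(1+128L/\Delta)$ distinguishes the two cases of Theorem 3.1.

For item 1, take $\Delta=\ln M$ and $L=\lfloor\ln M/\ln\Delta\rfloor-3$. Then $L\le\Delta/\ln\Delta$ and $\Delta^L\le M/\Delta^3$. For large $M$ we get $L^2\Delta^L\le cM$. Thus $q\le n/(M\ln^2n)$ is within the query bound of the theorem. The conditions on $k$ hold because
$$k\le n/M\le s/4\qquad\text{and}\qquad k\ge n/q\ge M\ln^2n\ge c^{-1}\Delta\ln n .$$
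For large $M$, the ratio is therefore at least
$$\frac{L}{1+128L/\Delta}\ge\frac{\ln M-4\ln\ln M}{\ln\ln M+128}\ge\frac{\ln M}{\ln\ln M+129}.$$

For item 2 and a constant ratio $\beta$, take $L=\lceil2\beta\rceil+1$ and $\Delta=128L$.

For item 3, take $\Delta=1280$, $L=\lfloor\delta\ln n/(2\ln\Delta)\rfloor$ and $k=\lfloor s/4\rfloor$. For large $n$, Theorem 3.1 applies with $q=n^{1-\delta}$, and $F\le4Ls\le20kL$. Suppose the stretch is $b\le L/10$. On a YES instance, a correct output has $\widehat T_{bk}\ge kL-F/100\ge0.8kL$. On a NO instance, it has $\widehat T_{bk}\le\mathrm{OPT}_{bk}+F/100\le0.4kL$. This would distinguish the two cases, so $b>L/10$. $\square$

## B. Missing Proofs from Section 4

*Proof of Lemma 4.4.* Let $G$ be the empirical distribution function of $\nu$ independent uniform variables on $[0,1]$. It is classical that $G(v)/v$ is a reverse martingale on $(0,1]$ and that $(G(v)-v)/(1-v)$ is a martingale on $[0,1)$ (Shorack & Wellner, 1986, Chapter 3). Since $\mathrm{Var}\,G(\rho)=\rho(1-\rho)/\nu$, Doob's inequality gives
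$$\Pr\Big[\sup_{v\ge\rho}\frac{|G(v)-v|}{v}>\epsilon\Big]\le\frac1{\nu\rho\epsilon^2},\qquad\Pr\Big[\sup_{v\le\rho}|G(v)-v|>\epsilon\rho\Big]\le\frac2{\nu\rho\epsilon^2}.$$
So with probability at least $0.99$, we have $|G(v)-v|\le\epsilon(v+\rho)$ for all $v$.

In both modes $\theta$ has a density, so the variables $u(\theta_i)/F$ are independent and uniform. Applying the bound to them gives
$$|\widehat u(\lambda)-u(\lambda)|\le\epsilon\big(u(\lambda)+\rho F\big)\qquad\text{for all }\lambda\ge0 .$$
Thus $k\lambda+\widehat u(\lambda)$ lies between $(1-\epsilon)(k\lambda+u(\lambda))-\epsilon\rho F$ and $(1+\epsilon)(k\lambda+u(\lambda))+\epsilon\rho F$. Minimizing over $\lambda$ proves the lemma. $\square$

*Proof of Lemma 4.5.* By (3), $u(\lambda)\ge F-n\lambda$. Also $u(\lambda)\ge0$. With $\kappa=\min\{1,k/n\}$, we get
$$k\lambda+u(\lambda)\ge k\lambda+\kappa(F-n\lambda)\ge\kappa F .$$

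For the upper bound, take $\lambda=\mathrm{OPT}_{k+1}-\mathrm{OPT}_k\ge0$. By concavity, $\mathrm{OPT}_j-\lambda j\le\mathrm{OPT}_k-\lambda k$ for all $j$. Fix an order and let $J=\{e:m_e>\lambda\}$. Submodularity gives $\sum_{e\in J}m_e\le f(J)$, so
$$\sum_e(m_e-\lambda)^+\le f(J)-\lambda|J|\le\mathrm{OPT}_k-\lambda k .$$
Taking expectations gives $k\lambda+u(\lambda)\le\mathrm{OPT}_k$. $\square$

*Proof of Lemma 4.6.* Apply Fact 2.2 with $X=S\cup O$, $Y=S'$ and $I=O\setminus S'$. It gives a set $J\subseteq S'\setminus(S\cup O)$ with $|J|\le|I|$. Put $K=J\cup(O\cap(S'\setminus S))$. Then $|K|\le|O|$ and $(X\setminus I)\cup J=S\cup K$. Since $(Y\setminus J)\cup I\subseteq S'\cup O$, monotonicity gives
$$f(S\cup O)+f(S')\le f(S\cup K)+f(S'\cup O).$$
Subtract $f(S)$ from both sides and rearrange. $\square$

*Proof of Theorem 4.1.* In this proof let $N=\max\{16,\ n/\max\{k,q\}\}$, so that $\Lambda(N)\le\Lambda(n/(k+q))+O(1)$. Set $\Delta=\ln N$ and $\epsilon=1/(4\ln N)$. Then
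$$\log_\Delta N=\Lambda(N),\qquad\frac{\Delta-1}{\ln\Delta}\le\Lambda(N),\qquad\epsilon\,\Lambda(N)=O(1).$$

Run ESTIMATE$(f,\epsilon,k/(2n))$ in GS mode, which takes $O((n/k)\log^3n)$ queries. Let $V_1=\widehat T_k/(1+2\epsilon)$. By Lemmas 4.4 and 4.5, with probability at least $0.99$,
$$(1-4\epsilon)T_k\le V_1\le T_k\le\mathrm{OPT}_k.$$

**Case 1: $q\le k$.** Here $n/k\le N$, so (5) gives
$$\mathrm{OPT}_k\le(2+\Lambda(N))T_k\le(\Lambda(N)+O(1))V_1 .$$
Output $V_1$.

**Case 2: $q>k$.** Let $d=\lceil3/\epsilon\rceil$ and $t=1/(dN)$. Let $R$ be the union of $d$ independent copies of $S_t$. Then $\mathbb E|R|\le n/N\le q$. If $|R|>20q$, which has probability at most $0.05$, output $0$. Otherwise, use Fact 2.3 to compute $V_2\in[\mathrm{OPT}_k(R)/2,\ \mathrm{OPT}_k]$ with $O(q)$ queries, and output $V=\max\{V_1,V_2\}$.

The variable $X=\mathrm{OPT}_k(S_t)$ lies in $[0,\mathrm{OPT}_k]$. Hence $X\ge\mathbb EX-\epsilon\,\mathrm{OPT}_k$ with probability at least $\epsilon$. With probability at least $1-e^{-3}$, one of the $d$ copies satisfies this, and then $\mathbb EX\le2V_2+\epsilon\,\mathrm{OPT}_k$.

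Since $d=O(\Delta)$, we have $\log_\Delta(1/t)=\Lambda(N)+O(1)$. Inequality (4) gives
$$(1-\epsilon)\,\mathrm{OPT}_k\le2V_2+(\Lambda(N)+O(1))\,T_k .$$
It follows that $V\le\mathrm{OPT}_k\le(\Lambda(N)+O(1))V$. The total failure probability is at most $0.01+0.05+e^{-3}<1/3$. $\square$

*Proof of Theorem 4.2.* Run ESTIMATE$(f,\epsilon/3,1/2)$ in GS mode. Since $T_j\le F$, Lemma 4.4 gives $|\widehat T_j-T_j|\le\epsilon F/2$ for all $j$, with probability at least $0.99$. Lemma 4.5 then gives $\widehat T_k-\epsilon F\le\mathrm{OPT}_k$.

Let $b=\lceil2+2\epsilon^{-1}\ln n\rceil$ and $\Delta=e^{\epsilon/2}$, so that $(\Delta-1)/\ln\Delta\le1+\epsilon/2$. For $k\le n$, inequality (5) and $u(\lambda)\le F$ give
$$\mathrm{OPT}_k\le bk\lambda+u(\lambda)+\epsilon F/2\qquad\text{for all }\lambda\ge0 .$$
Hence $\mathrm{OPT}_k\le T_{bk}+\epsilon F/2\le\widehat T_{bk}+\epsilon F$. For $k>n$ the same conclusion holds, because $T_{bk}=F$ by Lemma 4.5. $\square$

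*Proof of Lemma 4.8.* Give all loops weight $0$. This does not change $f$, and it makes $w_e=f(\{e\})$ for every $e$. Let $E_v=\{e:w_e>v\}$. The greedy algorithm, applied to the matroid and to its truncation at rank $k$, gives
$$f(S)=\int_0^\infty\mathrm{rk}(S\cap E_v)\,dv,\qquad\mathrm{OPT}_k=\int_0^\infty\min\{k,\mathrm{rk}(E_v)\}\,dv.\tag{13}$$

Fix an order, and let $P$ be the set of predecessors of $e$. By (13),
$$m_e=\int_0^{w_e}\mathbf 1\big[e\notin\mathrm{span}(P\cap E_v)\big]\,dv .$$
The indicator is nondecreasing in $v$. It is therefore $0$ on $(0,w_e-m_e)$ and $1$ on $(w_e-m_e,w_e)$. Summing these rank increments along the order gives
$$\mathrm{rk}(E_v)=|\{e:w_e-m_e<v<w_e\}|$$
for all but finitely many $v>0$.

The sampler selects $e$ with probability $m_e/F$ and returns a uniform point of $[w_e-m_e,w_e)$. Its output thus has density $\mathrm{rk}(E_v)/F$, and $u(\lambda)=\int_\lambda^\infty\mathrm{rk}(E_v)\,dv$. Since $\mathrm{rk}(E_v)$ is nonincreasing,
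$$T_k=\min_{\lambda\ge0}\Big\{\int_0^\lambda k\,dv+\int_\lambda^\infty\mathrm{rk}(E_v)\,dv\Big\}=\int_0^\infty\min\{k,\mathrm{rk}(E_v)\}\,dv=\mathrm{OPT}_k.\qquad\square$$

*Proof of Theorem 4.3.* By (13), $\mathrm{OPT}_k\ge kF/n$ for $k\le n$. Lemmas 4.4 and 4.8 then show that ESTIMATE$(f,\epsilon/2,k/(2n))$ in matroid mode returns $\widehat T_k\in(1\pm\epsilon)\mathrm{OPT}_k$ with probability at least $0.99$. With the same probability, ESTIMATE$(f,\epsilon/2,1/2)$ satisfies $|\widehat T_j-\mathrm{OPT}_j|\le\epsilon F$ for all $j$. The two runs use $O(\epsilon^{-2}(n/k)\log n)$ and $O(\epsilon^{-2}\log n)$ queries, respectively. $\square$
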